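# On the gap between the k-cut function and its convex envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(k)$ be the minimum weight of a $k$-cut in a graph with nonnegative edge-weights, and let $g$ be the convex envelope of $f$. We determine how large $f-g$ can be, measured in units of the slope of $g$. On every minor-closed class the worst case is $O(1)$, $\Theta(\log k)$, $\Theta(\sqrt k)$ or $\Theta(k)$, and we identify the classes of each type. The upper bounds are attained in polynomial time. For connected simple graphs with unit weights and a fixed excluded minor, this gives the approximation ratio $1+O(k^{-1/2})$. Unless FPT $=$ W[1], no polynomial algorithm improves the exponent $1/2$, even for 4-regular planar graphs. For arbitrary nonnegative weights and a fixed excluded minor we obtain a randomized efficient approximation scheme.

**Key words.** k-cut problem, convex envelope, graph minors, separators, approximation

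**AMS subject classifications.** 90C27, 05C83, 05C85

## 1. Introduction

Consider a graph $G=(V,E)$ with $n$ nodes and a weight $w(e)\ge0$ on each edge. A partition of $V$ into $k$ nonempty parts defines a *$k$-cut*, formed by the edges that join different parts. We write $f(k)$ for the least weight of a $k$-cut, so $f(1)=0$. The set of edges leaving $U\subseteq V$ is $\delta(U)$. A *block* is a maximal 2-connected subgraph or a bridge.

Let $g$ be the largest convex function on $[1,n]$ that is at most $f$ at the integers. It is piecewise linear, and it agrees with $f$ at its breakpoints, among which we count $1$ and $n$. Given $k\ge2$, let $p<k\le p'$ be consecutive breakpoints, let $\lambda$ be the slope of $g$ between them, and put $d=k-p$. If $\lambda=0$ then $f(k)=g(k)=0$, and we disregard this case. We call

$$\frac{f(k)-g(k)}{\lambda}$$

the *gap* at $k$. Since $\lambda$ is the price that $g$ charges for one more part, the gap expresses the error as a number of parts.

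Computing $f(k)$ is NP-hard [11]. Barahona [2] showed that the envelope can be computed in polynomial time. Ravi and Sinha [18] proved $f\le2g$, and Chekuri, Quanrud and Xu [6] identified $g$ with the value of the standard linear relaxation. The approximation ratio 2, first obtained in [20], is best possible under the Small Set Expansion Hypothesis [15]. Lokshtanov, Saurabh and Surianarayanan [13] reach the ratio $1+\epsilon$ in randomized time $(k/\epsilon)^{O(k)}n^{O(1)}$.

Barahona's experiments suggested that the envelope is more accurate for sparse graphs. He closed his paper by asking for which classes $f$ is convex, and for which its distance from the envelope is bounded. The ratio $f/g$ says little about this, since it already tends to 2 on cycles. The gap turns out to be the informative measure. (The envelope in [2] is taken over $[2,n]$. This changes it by at most $\lambda$, see Section 7.)

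The closest earlier work is that of Bateni, Farhadi and Hajiaghayi [3]. They used separators to analyze a greedy algorithm, and obtained an approximation scheme for graphs with a fixed excluded minor. The degree of their polynomial grows with $1/\epsilon$. We also use separators, but we apply them to the linear pieces of $g$.

We answer Barahona's question. The gap is bounded on a class, over all weights, exactly when the blocks of its graphs have bounded pathwidth. On minor-closed classes it has only four possible growth rates, and for planar graphs the rate is $\sqrt k$. We then show that on planar graphs no polynomial algorithm achieves an error with a smaller exponent, unless FPT $=$ W[1]. So the envelope is essentially the best efficiently computable estimate of $f$ for these graphs.

Section 2 gives the rounding procedure, and Section 3 the matching lower bounds. Section 4 relates the gap of a single graph to its width. Section 5 proves the approximation threshold. Section 6 gives an approximation scheme whose degree in $n$ does not depend on $\epsilon$. Section 7 contains some remarks.

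## 2. The rounding procedure

For $A\subseteq E$ let $\kappa(A)$ be the number of components of $G-A$. Components can be merged at no cost, so $f(k)=\min\{w(A):\kappa(A)\ge k\}$. For $\mu>0$ the function

$$\phi_\mu(A)=w(A)-\mu\,\kappa(A) \tag{2.1}$$

is submodular, and its minimum is $\min_j\,(g(j)-\mu j)$. A minimizer can be found in polynomial time [7], and so can all breakpoints of $g$ [2, 17].

We recall why minimizers can be taken nested, cf. [17]. If $\mu<\mu'$, and $A,A'$ minimize $\phi_\mu,\phi_{\mu'}$, then

$$\phi_{\mu'}(A\cup A')-\phi_{\mu'}(A')\le\phi_{\mu'}(A)-\phi_{\mu'}(A\cap A')\le\phi_\mu(A)-\phi_\mu(A\cap A')\le0 .$$

Taking $\mu$ slightly below $\lambda$ and $\mu'$ slightly above it, we obtain sets $A\subseteq A'$ with

$$\kappa(A)=p,\quad w(A)=g(p),\qquad \kappa(A')=p',\quad w(A')=g(p').$$

Let $H$ arise from $G$ by deleting $A$ and contracting $E\setminus A'$. Its loops have weight zero, by the optimality of $A'$, and we discard them. Then $H$ has $p'$ nodes, $p$ components and total weight $\lambda(p'-p)$. Let $r$ be the rank function of its graphic matroid.

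**Lemma 2.2.** *Every $F\subseteq E(H)$ satisfies $w(F)\le\lambda r(F)$. Equality holds if $F$ is the edge set of a block.*

*Proof.* We have $\kappa(A'\setminus F)=p'-r(F)$. Hence

$$g(p')-w(F)\ge g(p'-r(F))=g(p')-\lambda r(F).$$

Equality holds for $F=E(H)$. Both weight and rank are additive over blocks, so it holds for each block. □

Now we construct a $k$-cut. Start with $A$, and add the edge sets of the blocks of $H$ one after another, as long as their total rank is at most $d$. A block of rank $i$ creates $i$ components and costs $\lambda i$. If the total rank reaches $d$, we have a $k$-cut of weight $g(k)$.

Otherwise let $B$ be the next block, and let $j$ be the number of components still missing. Then $1\le j\le d$ and $j<|V(B)|-1$. Choose $S\subseteq V(B)$ with $|S|=j$, and add the set $F_S$ of edges of $B$ that meet $S$. This lowers the rank of $B$ by at least $j$, so there are now at least $k$ components. Let $\partial S$ be the set of nodes of $B$ outside $S$ with a neighbor in $S$. Since $r(F_S)\le j+|\partial S|-1$, the total weight is

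$$g(k)+w(F_S)-\lambda j\ \le\ g(k)+\lambda(|\partial S|-1). \tag{2.3}$$

One choice, essentially that of [18], is to let $S$ consist of the $j$ nodes of least weighted degree in $B$. By Lemma 2.2 the average weighted degree is below $2\lambda$. So the left side of (2.3) is then at most $g(k)+\lambda j$.

Separators give a better choice. Let $c\ge1$ and $\alpha\in\{0,1/2\}$. A *split* of a node set $X$ is a partition $X_1,X_2,Z$ of $X$, with empty sets allowed, such that

$$|X_1|,|X_2|\le\tfrac23|X|,\qquad |Z|\le c|X|^\alpha,$$

and no edge joins $X_1$ to $X_2$. The next argument follows the recursive divisions of [10].

**Lemma 2.4.** *Suppose that every subset of $V(B)$ has a split, and that $j\ge26cj^\alpha$. Using polynomially many splits, one can find $S\subseteq V(B)$ with $|S|=j$ such that $|\partial S|=O(c\log j)$ if $\alpha=0$, and $|\partial S|=O(c\sqrt j)$ if $\alpha=1/2$.*

*Proof.* We maintain sets $Y\subseteq X\subseteq V(B)$ such that all neighbors of $X\setminus Y$ lie in $X$, and $|Y|\le13c|X|^\alpha$. Initially $X=V(B)$ and $Y=\emptyset$.

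While $|X|>6j$, take a split of $X$, numbered so that $|Y\cap X_1|\le|Y|/2$. Replace $X,Y$ by

$$X'=X_1\cup Z,\qquad Y'=(Y\cap X_1)\cup Z.$$

The condition on neighbors is preserved. Since $|X'|\ge|X|/3$, we also have

$$|Y'|\le7.5\,c|X|^\alpha\le7.5\sqrt3\,c|X'|^\alpha\le13c|X'|^\alpha .$$

For every $t\ge j$ we have $ct^\alpha\le t/26$, so $X$ shrinks at each step. At the end $|X|\le6j$. Either no step was made, or $|X|>2j$ and $|Y|\le|X|/2$. In both cases $W=X\setminus Y$ has at least $j$ nodes.

Order $W$ recursively: take a split $W_1,W_2,Z$, and list $W_1$, then $W_2$, then $Z$. The neighbors of an initial segment in the rest of $W$ lie in one separator from each level of the recursion. There are $O(\log j)$ levels, and a separator at level $i$ has size at most $c\,((2/3)^i\,6j)^\alpha$. Let $S$ be the first $j$ nodes. Then $\partial S$ is contained in the union of these separators and $Y$, which gives both bounds. □

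Graphs of treewidth at most $t$ have splits with $\alpha=0$ and $c=t+1$. Graphs with no $K_h$ minor have splits with $\alpha=1/2$ and $c=h^{3/2}$, and these can be found in polynomial time [1]. Both properties pass from $G$ to its minor $B$. If $j<26cj^\alpha$, the choice by degrees already gives an error of $O(\lambda cj^\alpha)$.

Finally, $B$ is a minor of a block of $G$. Given a path decomposition of $B$ of width $b$, order the nodes by their last bag and let $S$ be the first $j$. Then $\partial S$ lies in the last bag of the $j$th node, so $|\partial S|\le b$. Tree and path decompositions of fixed width can be found in polynomial time [4]. We have proved the following.

**Theorem 2.5.** *For all nonnegative weights there is a $k$-cut of weight at most $g(k)+\lambda s$, where*

1. *$s=d$ for every graph;*
2. *$s=O(h^{3/2}\sqrt d)$ if $G$ has no $K_h$ minor;*
3. *$s=O(t\log(d+1))$ if $G$ has treewidth at most $t$;*
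4. *$s=b-1$ if every block of $G$ has pathwidth at most $b$.*

*The cut can be found in polynomial time, with $t$ and $b$ fixed in the last two cases.* □

## 3. The lower bounds

In all examples of this section $g$ is linear, so $d=k-1$. An *apex-forest* is a graph that becomes a forest after the deletion of one node.

**Lemma 3.1.** *For all large $\ell$ there are a weighted apex-forest and a weighted outerplanar graph, each with at most $2^\ell+1$ nodes, whose gap at some $k$ is $\Omega(\ell)$.*

*Proof.* We adapt a familiar counting argument for cuts in trees. Call an integer *$q$-short* if it is a sum of at most $q$ terms of the form $\pm(2^i-1)$, $1\le i\le\ell$. For $q=\lfloor\ell/10\rfloor$ the number of $q$-short integers is at most

$$\binom{2\ell+q}{q}\le(21e)^{\ell/10}<2^\ell .$$

Let $T$ be the complete binary tree with $2^\ell-1$ nodes. If $b$ edges leave a set of nodes of $T$, then its size is $(b+1)$-short. Indeed, start with $0$ or $|V(T)|$, according to the side containing the root, and add or subtract the size of the subtree below each leaving edge.

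For a nonempty node set $U$ of a weighted graph $G$, put $\sigma(U)=|U|-1-w(E(G[U]))$. In both examples below $\sigma\ge0$ and $\sigma(V)=0$. A partition into $k$ parts then has weight $k-1+\sum_U\sigma(U)$. Thus $g(k)=k-1$, and the gap is $s=\sum_U\sigma(U)$ for an optimal partition.

We shall show that $n-k=\sum_U(|U|-1)$ is $(10s+2)$-short. Since $n-k$ takes $n\ge2^\ell$ values, some $k$ must have $10s+2>q$, which proves the lemma.

For the apex-forest, give the edges of $T$ weight $1/4$. Join a new node $z$ to every $v\in V(T)$, with weight $1-\deg_T(v)/8$. For $U\subseteq V(T)$ we have

$$\sigma(U\cup\{z\})=\tfrac18|\delta_T(U)|,\qquad \sigma(U)\ge\tfrac34(|U|-1)\quad\text{if }U\ne\emptyset .$$

So the part containing $z$ contributes an $(8s+1)$-short number to $n-k$. The other parts contribute at most $4s/3$ terms equal to 1.

For the outerplanar graph, take a triangulated polygon whose triangles have $T$ as their adjacency graph. Give the sides weight $2/3$ and the chords weight $1/3$. The total weight is $n-1$. If $G[U]$ is connected, then $|U|-1$ and $\sigma(U)$ are both sums over the blocks of $G[U]$. There are two kinds of block.

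- A single edge contributes 1 to $|U|-1$ and at least $1/3$ to $\sigma(U)$.
- Any other block is a triangulated polygon, given by a subtree of $T$ with $t$ nodes and $b$ leaving edges. It contributes the $(b+2)$-short number $t+1$ to $|U|-1$. It contributes $b/3$ to $\sigma(U)$, because $b$ of its sides are chords of $G$.

This shows $\sigma\ge0$ for connected sets, and hence for all sets. The parts of an optimal partition are connected, since $G$ is connected and the weights are positive. For $k\ge2$ every block of the second kind has $b\ge1$, so $b+2\le3b$ and $n-k$ is $9s$-short. For $k=1$ the number $n-1=2^\ell$ is 2-short. □

The next examples have unit weights, and are $\rho$-regular and $\rho$-edge-connected. In such a graph a partition into $k\ge2$ parts has weight

$$\frac{\rho k+\theta}{2},\qquad\text{where }\ \theta=\sum_U\big(|\delta(U)|-\rho\big)\ge0. \tag{3.2}$$

Since $f(n)=\rho n/2$, the envelope is linear with slope $\rho n/(2n-2)$, and $g(k)\le\rho k/2$.

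We describe the planar example in the generality needed for Section 5. Let $J$ be a connected simple plane graph with $N$ nodes, $M$ edges and positive integer node-weights $a_v$. Let $L>8N$ be a multiple of 4, and put $m=6(M+1)L$. Construct $G(J,a,L)$ in three steps.

1. Replace each node $v$ by a *cylinder*, the Cartesian product of an $m$-cycle and a path with $a_vm$ nodes. It has $a_vm$ concentric *rings* and $m$ *columns*.
2. For each edge $uv$ of $J$, join $L$ consecutive nodes on the outer ring of $u$ to $L$ consecutive nodes on the outer ring of $v$ by a noncrossing matching. On each outer ring these intervals are disjoint and follow one another without gaps, in the cyclic order given by $J$.
3. Divide the unused nodes of each outer ring, and all nodes of each innermost ring, into groups of four consecutive nodes. Join each group to a new node, called a *cap*.

The result is connected, simple, planar and 4-regular. It has at most $Nm/2$ caps.

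**Lemma 3.3.** *The graph $G(J,a,L)$ is 4-edge-connected. If a partition into $k\ge3$ parts has $\theta\le m/6$, then some $S\subseteq V(J)$ satisfies*

$$L\,|\delta_J(S)|\le\theta+4N,\qquad \big|\,n-k-a(S)m^2\,\big|\le m^2/3 .$$

*Proof.* Let $U$ be a node set with $|\delta(U)|<m$. Every cylinder has a ring and a column that are *uncut*, that is, contain no edge of $\delta(U)$. Within a cylinder every ring meets every column. So its uncut rings and columns lie either all inside $U$ or all outside $U$. Let $S_U$ be the set of nodes of $J$ for which they lie inside. We claim that

$$|\delta(U)|\ge L\,|\delta_J(S_U)|,\qquad \big|\,|U\setminus\{\text{caps}\}|-a(S_U)m^2\,\big|\le|\delta(U)|^2. \tag{3.4}$$

For the first inequality, extend each matching edge belonging to an edge of $\delta_J(S_U)$ by the two columns at its ends. These paths are disjoint, and each meets both $U$ and its complement. For the second, a cylinder node on the side opposite to the uncut rings lies on a cut ring and on a cut column, and these determine it.

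Suppose now that $|\delta(U)|\le4$. By (3.4) the set $S_U$ is empty or is $V(J)$. After complementing $U$ we may assume that it is empty. Each ring that meets $U$ then has two edges in $\delta(U)$, and each column that meets $U$ has one. So $U$ consists of caps and at most two further nodes, which lie on one ring. Caps are pairwise nonadjacent, and a ring node is adjacent to at most one cap. Hence $U$ spans at most three edges, and at most one if $|U|=2$. If $|U|\ge2$ this gives $|\delta(U)|\ge6$, a contradiction.

All cuts are even. It follows that the graph is 4-edge-connected, and that $|\delta(U)|\ge6$ whenever $2\le|U|\le n-2$.

Thus the given partition has at most $\theta/2$ parts that are not singletons, and these satisfy $\sum|\delta(U)|\le3\theta\le m/2$. Their sets $S_U$ are disjoint, because a ring inside one part cannot meet a column inside another. Let $S$ be their union. At most $N$ of them are nonempty, so (3.4) gives $L|\delta_J(S)|\le\theta+4N$. Also $n-k=\sum(|U|-1)$ differs from $a(S)m^2$ by at most

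$$(m/2)^2+Nm/2+m/12,$$

and this is below $m^2/3$ because $m>48N$. □

Take for $J$ a single node of weight 1, and let $k=n-m^2/2$. Lemma 3.3 forces $\theta>m/6$. The slope is at most 3, so the gap exceeds $m/36=\Omega(\sqrt k)$.

For $K_n$ with unit weights, $f(k)=(k-1)(2n-k)/2$ and $g(k)=(k-1)n/2$. When $n=2k$ the gap is $(k-1)/2$.

For a class $\mathcal C$, let $\gamma_{\mathcal C}(d)$ be the supremum of the gap over all graphs in $\mathcal C$, all nonnegative weights, and all $k$ with $k-p\le d$. We use two structure theorems. The graphs excluding a fixed planar minor have bounded treewidth [19]. The 2-connected graphs excluding a fixed apex-forest and a fixed outerplanar graph as minors have bounded pathwidth [9, 12]. In each of our families of examples, consecutive sizes differ by a bounded factor. So Theorem 2.5 and the examples give the classification.

**Theorem 3.5.** *Let $\mathcal C$ be a minor-closed class of graphs. As $d\to\infty$:*

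1. *if $\mathcal C$ omits some apex-forest and some outerplanar graph, then $\gamma_{\mathcal C}(d)=O(1)$;*
2. *if $\mathcal C$ contains all apex-forests or all outerplanar graphs, but not all planar graphs, then $\gamma_{\mathcal C}(d)=\Theta(\log d)$;*
3. *if $\mathcal C$ contains all planar graphs, but not all graphs, then $\gamma_{\mathcal C}(d)=\Theta(\sqrt d)$;*
4. *if $\mathcal C$ contains all graphs, then $\gamma_{\mathcal C}(d)=\Theta(d)$.*

*For each fixed class, a $k$-cut meeting the upper bound can be found in polynomial time.* □

The same rates hold in terms of $k$, since always $d<k$, and the examples have $d=k-1$.

## 4. The gap of a single graph

Let $\Gamma(G)$ be the supremum of the gap over all nonnegative weights on $G$ and all $k$. We put $\Gamma(G)=0$ if $G$ has no edges. Parallel edges can be merged by adding their weights, so they do not affect $\Gamma$.

**Lemma 4.1.** *If $H$ is a minor of $G$, then $\Gamma(H)\le\Gamma(G)$.*

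*Proof.* Deleting an edge amounts to giving it weight zero. An isolated node only shifts the arguments of $f$ and $g$ by one. If an edge $e$ has sufficiently large weight, then on $[1,n-1]$ the functions $f$ and $g$ are those of $G/e$. □

**Lemma 4.2.** *Let $H$ be a loopless multigraph with $n\ge2$ nodes and maximum degree at most 3. If $\Gamma(H)\le s$, where $s\ge1$, then $H$ has treewidth $O(s\log n)$.*

*Proof.* A *carving* [21] is a tree of maximum degree at most 3 whose leaves are the nodes of $H$. Each tree edge defines a cut of $H$. Let $\mathrm{cw}(H)$ be the least possible size of the largest such cut, with value 0 for a single node. Place the two ends of each edge of $H$ in all bags along the tree path between them. This shows that the treewidth is at most $3\,\mathrm{cw}(H)$.

For a partition $U,\bar U$ of the nodes, joining two carvings gives

$$\mathrm{cw}(H)\le|\delta(U)|+\max\{\mathrm{cw}(H[U]),\mathrm{cw}(H[\bar U])\}, \tag{4.3}$$

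$$\mathrm{cw}(H)\le\max\{\mathrm{cw}(H/U),\mathrm{cw}(H/\bar U)\}. \tag{4.4}$$

In (4.4) the trees are glued at the leaves that represent the contracted sets.

We prove $\mathrm{cw}(H)\le24s+16s\log_{4/3}n$ by induction, using Lemma 4.1. If $n\le16s$, there are at most $24s$ edges. If $H$ is disconnected, apply (4.3). If some cut with at most three edges has two connected sides with at least two nodes each, apply (4.4).

In the remaining case every minimal cut with at most three edges isolates a node. Every cut is a disjoint union of minimal cuts. So every nonempty cut with at most three edges has a side consisting of at most three pairwise nonadjacent nodes. A node of degree at most two, together with a neighbor, would contradict this. Hence $H$ is 3-regular and 3-edge-connected, and $|\delta(U)|\ge4$ for $2\le|U|\le n-2$.

Use unit weights, and take an optimal partition for $k=\lceil n/2\rceil$. The slope is at most 2, so (3.2) gives $\theta\le4s$. Thus at most $4s$ parts are not singletons, and at most $16s$ edges leave them. The union $U$ of the singleton parts has $n/4\le|U|\le3n/4$ and $|\delta(U)|\le16s$. Now (4.3) completes the induction. □

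Chekuri and Chuzhoy [5] proved that a graph of treewidth $t$ has a minor of maximum degree at most 3, with $t^{O(1)}$ nodes and treewidth $\Omega(t/\mathrm{polylog}\,t)$. Applying Lemma 4.2 to this minor bounds $\Gamma$ from below.

If a class has blocks of unbounded pathwidth, then by [9, 12], for every $\ell$, one of its graphs has one of the two graphs of Lemma 3.1 as a minor. Together with Lemma 4.1 and Theorem 2.5, these observations prove the following.

**Theorem 4.5.** *On an arbitrary class of graphs, $\Gamma$ is bounded if and only if the blocks have bounded pathwidth. Every graph $G$ with $n$ nodes and treewidth $t\ge2$ satisfies*

$$\Omega(t/\mathrm{polylog}\,t)\le\Gamma(G)+1\le O(t\log n).$$ □

## 5. The approximation threshold

So far the lower bounds concern only the envelope. To reach all polynomial algorithms we use an auxiliary problem. Its input is a connected simple plane graph $J$, positive integer node-weights $a$, and integers $K,\beta$. It asks for a set $S\subseteq V(J)$ with

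$$a(S)=K,\qquad|\delta_J(S)|\le\beta . \tag{5.1}$$

**Lemma 5.2.** *If (5.1) can be decided in time polynomial in $a(V(J))$, then FPT $=$ W[1].*

*Proof.* Consider variables with domain $\{1,\dots,D\}$, $D\ge2$, placed at the nodes of a $q\times q$ grid, with a binary constraint on each grid edge. Deciding satisfiability is W[1]-hard with parameter $q$, because it includes the Grid Tiling problem of Marx [16], see [8, Chapter 14]. We build a planar digraph out of $Q\le3q^2$ gadgets. Some of its nodes are called *options*. The *cone* of an option is the set of nodes reachable from it inside its own gadget, itself included.

*Variables.* The gadget of a variable is the grid on $\{1,\dots,D\}^2$, with each edge directed so that $|i-j|$ increases. Its options are the nodes $(t,t)$, one for each value $t$. The cone of $(t,t)$ is

$$\{(i,j):j\le t\le i\}\cup\{(i,j):i\le t\le j\},$$

and it contains no other option. Each of the four sides is a directed path. The cone meets it in a final segment with $t$ or $D+1-t$ nodes, depending on the side. We call this number the *code* of $t$ on that side. It determines $t$.

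Place these gadgets at the positions of their variables. Reflect those on the black squares of a checkerboard coloring in a vertical axis. Facing sides of neighboring gadgets then point in the same direction.

*Constraints.* The gadget of a constraint on $x,y$ is again the grid on $\{1,\dots,D\}^2$, now with all edges directed toward $(1,1)$. Add an arc from $(i,1)$ to the $i$th last node on the side of $x$ that faces $y$. Add an arc from $(1,j)$ to the $j$th last node on the side of $y$ that faces $x$. For each allowed pair of values, with codes $i,j$ on these sides, add a new option with a single arc to $(i,j)$. Its cone consists of itself and the rectangle $\{1,\dots,i\}\times\{1,\dots,j\}$.

Draw this gadget as a diamond between the two facing sides, with $(1,1)$ at the end toward which they point. No arcs cross. Let $J$ be the underlying plane graph.

Call $S$ *closed* if no arc leaves it. We claim that the constraints are satisfiable if and only if some closed set $S$ has three properties:

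- (a) $S$ contains exactly one option of each gadget.
- (b) $|S|$ is the sum of the cone sizes of the options in $S$.
- (c) The sum of $i+j$ over the constraint options in $S$ equals the sum of the codes of the variable options in $S$, taken over all sides attached to constraints.

For a satisfying assignment, take the union of the corresponding cones. Conversely, let $S$ be closed and satisfy (a)–(c). It contains the cones of its options, so by (b) it is their union. By the connecting arcs, the numbers $i,j$ of each chosen constraint option are at most the corresponding codes of the chosen variable options. By (c) all these inequalities are equalities. So the chosen values satisfy every constraint, and the claim holds.

Let $b(v)$ be the indegree of $v$ minus its outdegree. Then $|\delta_J(S)|-b(S)$ is twice the number of arcs leaving $S$. Thus $S$ is closed exactly when $b(S)=\beta$ and $|\delta_J(S)|\le\beta$ for some $\beta\in\{0,\dots,|E(J)|\}$. We try every $\beta$, and every value $z$ of $|S|$.

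Apart from $|\delta_J(S)|\le\beta$, we now have six linear equations $\sum_{v\in S}e_i(v)=r_i$, $0\le i\le5$. Two of them express (a). The first says that $S$ has $Q$ options. The second gives the options of the $c$th gadget the coefficient $(Q+1)^c$, and asks for the total $\sum_c(Q+1)^c$. The next three are (b), (c) and $b(S)=\beta$. The last is $|S|=z$, so $e_5\equiv1$.

Let $R=1+\max_i\big(|r_i|+\sum_v|e_i(v)|\big)$, and put

$$a_v=\sum_{i=0}^5R^ie_i(v),\qquad K=\sum_{i=0}^5R^ir_i .$$

Then $a_v\ge R^5-(R-1)\sum_{i<5}R^i=1$. The error in each equation is less than $R$ in absolute value, so $a(S)=K$ holds exactly when all six equations do. Finally $a(V(J))\le q^{O(q^2)}D^{O(1)}$. The assumed algorithm would therefore decide satisfiability in time $q^{O(q^2)}D^{O(1)}$. □

Now we reduce (5.1) to approximating $k$-cuts. Write $\bar a=a(V(J))$. We may assume $0<K<\bar a$ and $0\le\beta\le M$. In the graph $G(J,a,L)$, call $k$ *admissible* if $|n-k-Km^2|\le m^2/3$. Admissible values satisfy $3\le k\le n$.

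Suppose that $S$ solves (5.1). Make one part from the cylinders of $S$ and their caps, and let all other parts be singletons. The resulting $k$ is admissible, and (3.2) gives

$$f(k)\le2k+\beta L/2 .$$

Conversely, suppose that for some admissible $k$ there is a $k$-cut of weight at most

$$2k+\beta L/2+L/4 .$$

Then $\theta\le(\beta+\frac12)L\le m/6$. Lemma 3.3 gives a set $S$ with

$$|\delta_J(S)|\le\beta+\tfrac12+4N/L<\beta+1,\qquad |a(S)-K|\le\tfrac23 .$$

This set solves (5.1). So an algorithm with additive error at most $L/4$, run for every admissible $k$, decides (5.1).

Fix $0<\eta<1/2$. In a 4-regular graph $f(k)\le4k$. The ratio $1+k^{-1/2-\eta}$ therefore gives an additive error of at most $4n^{1/2-\eta}$. We have $n\le2\bar am^2=ZL^2$, where $Z=72\,\bar a(M+1)^2$. Hence the error is at most $L/4$ as soon as $L\ge(256Z)^{1/(4\eta)}$. For fixed $\eta$ we can choose such an $L$ polynomial in $\bar a$, and Lemma 5.2 applies.

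For the matching upper bound, let $G$ be connected and simple, with unit weights and a fixed excluded minor. Such graphs have a bounded number of edges per node [14]. On the last linear piece of $g$, the graph $H$ of Section 2 is a subgraph of $G$. Lemma 2.2 then bounds the last slope by a constant, and with it all slopes. Also $f(k)\ge k-1$. So Theorem 2.5 gives an error of $O(\sqrt k)=O(k^{-1/2})f(k)$. This establishes the threshold.

**Theorem 5.3.** *For connected simple graphs with unit weights and a fixed excluded minor, the $k$-cut problem has a polynomial algorithm with ratio $1+O(k^{-1/2})$. Unless FPT $=$ W[1], no polynomial algorithm has ratio $1+k^{-1/2-\eta}$ for a fixed $\eta>0$, even on connected simple 4-regular planar graphs with unit weights.* □

The hard instances have $\lambda\le3$. So for weighted planar graphs, under the same assumption, the additive error $O(\lambda\sqrt k)$ cannot be reduced to $\lambda k^{1/2-\eta}$.

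## 6. The approximation scheme

With arbitrary weights, an error of $\lambda\sqrt d$ need not be small compared with $f(k)$. We show that when it is not, the problem reduces to one with few parts.

Let $G$ have no $K_h$ minor, and let $0<\epsilon<1$. Since $\lambda d\le g(k)$, Theorem 2.5 gives a $k$-cut of weight at most

$$g(k)+C\sqrt{\lambda\,g(k)},\qquad C=O(h^{3/2}). \tag{6.1}$$

If $\lambda\le\epsilon^2g(k)/C^2$, this is at most $(1+\epsilon)f(k)$ and we are done.

Otherwise put $\mu=\epsilon^2g(k)/(2C^2)$, so that $\mu<\lambda/2$. Let $A$ minimize $\phi_\mu$, and let $k_0=\kappa(A)$. Then $k_0$ minimizes $g(j)-\mu j$. It follows that $k_0\le p<k$, and that

$$k-k_0\le g(k)/\mu=2C^2/\epsilon^2 .$$

Let $A^*$ be a minimum $k$-cut, and put $k_1=\kappa(A\cup A^*)\ge k$. Submodularity gives $\phi_\mu(A\cup A^*)\le\phi_\mu(A^*)$. Combining this with the convexity of $g$, we get

$$g(k)+\lambda(k_1-k)\le w(A\cup A^*)\le f(k)+\mu(k_1-k).$$

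By (6.1),

$$k_1-k\le\frac{2(f(k)-g(k))}{\lambda}\le2C\sqrt{g(k)/\lambda}\le\frac{2C^2}{\epsilon}.$$

Hence $w(A\cup A^*)\le(1+\epsilon)f(k)$, so little is lost by cutting all of $A$.

Choose one node in each component of $G-A$, and identify these nodes to form a graph $G'$. For $F\subseteq E\setminus A$, the graph $G'-F$ has $\kappa(A\cup F)-k_0+1$ components. The best completion of $A$ is therefore a minimum $(k-k_0+1)$-cut of $G'$.

The algorithm of [13] finds, with high probability, a $(1+\epsilon)$-approximate $i$-cut of any weighted graph in time $(i/\epsilon)^{O(i)}n^{O(1)}$. Apply it to $G'$ with $i=k-k_0+1$, and add $A$. The result has weight at most $(1+\epsilon)^2f(k)$. After rescaling $\epsilon$ we have the following.

**Theorem 6.2.** *For graphs with nonnegative weights and no $K_h$ minor, a randomized algorithm finds with high probability a $k$-cut of weight at most $(1+\epsilon)f(k)$. Its running time is $2^{O(h^3\epsilon^{-2}\log(h/\epsilon))}$ times a polynomial in the input size whose degree is independent of $k$, $h$ and $\epsilon$.* □

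## 7. Some remarks

Let $\hat g$ be the envelope over $[2,n]$ used in [2]. It equals $g$ on every linear piece except possibly the first. On that piece Theorem 2.5 gives $f(2)\le g(2)+\lambda$, and hence $g\le\hat g\le g+\lambda$. So Theorems 3.5 and 4.5 also describe $(f-\hat g)/\lambda$.

The question of exact convexity has a short answer. For a simple graph, $f$ is convex on $[2,n]$ for all nonnegative weights if and only if the graph is a forest or a cycle. In these graphs each further part is obtained by deleting the cheapest remaining edge, once the graph has at least two parts. Any other graph has a cycle that misses a node. With weight 1 on this cycle and 0 elsewhere, $f$ takes the values $0,2,3$ at three consecutive arguments in $[2,n]$.

The weights in Lemma 5.2 are exponential in $q^2$, so Theorem 5.3 does not show that the planar problem is NP-hard. We also leave open whether $\Gamma(G)+1$ is always within a constant factor of the largest pathwidth of a block of $G$.

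## References

[1] N. Alon, P. Seymour, and R. Thomas, *A separator theorem for graphs with an excluded minor and its applications*, in Proc. STOC, 1990, pp. 293–299.

[2] F. Barahona, *On the k-cut problem*, IBM Research Report RC 20677, 1996; Oper. Res. Lett., 26 (2000), pp. 99–105.

[3] M. Bateni, A. Farhadi, and M. Hajiaghayi, *Polynomial-time approximation scheme for minimum k-cut in planar and minor-free graphs*, in Proc. SODA, 2019, pp. 1055–1068.

[4] H. L. Bodlaender, *A linear-time algorithm for finding tree-decompositions of small treewidth*, SIAM J. Comput., 25 (1996), pp. 1305–1317.

[5] C. Chekuri and J. Chuzhoy, *Degree-3 treewidth sparsifiers*, in Proc. SODA, 2015; arXiv:1410.1016.

[6] C. Chekuri, K. Quanrud, and C. Xu, *LP relaxation and tree packing for minimum k-cuts*, arXiv:1808.05765.

[7] W. H. Cunningham, *Optimal attack and reinforcement of a network*, J. ACM, 32 (1985), pp. 549–561.

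[8] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

[9] T. N. Dang and R. Thomas, *Minors of two-connected graphs of large path-width*, arXiv:1712.04549.

[10] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987), pp. 1004–1022.

[11] O. Goldschmidt and D. S. Hochbaum, *A polynomial algorithm for the k-cut problem for fixed k*, Math. Oper. Res., 19 (1994), pp. 24–37.

[12] T. Huynh, G. Joret, P. Micek, and D. R. Wood, *Seymour's conjecture on 2-connected graphs of large pathwidth*, Combinatorica, 40 (2020); arXiv:1801.01833.

[13] D. Lokshtanov, S. Saurabh, and V. Surianarayanan, *A parameterized approximation scheme for Min k-Cut*, in Proc. FOCS, 2020; arXiv:2005.00134.

[14] W. Mader, *Homomorphieeigenschaften und mittlere Kantendichte von Graphen*, Math. Ann., 174 (1967), pp. 265–268.

[15] P. Manurangsi, *Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the Small Set Expansion Hypothesis*, in Proc. ICALP, 2017.

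[16] D. Marx, *On the optimality of planar and geometric approximation schemes*, in Proc. FOCS, 2007, pp. 338–348.

[17] H. Narayanan, *The principal lattice of partitions of a submodular function*, Linear Algebra Appl., 144 (1991), pp. 179–216.

[18] R. Ravi and A. Sinha, *Approximating k-cuts using network strength as a Lagrangean relaxation*, European J. Oper. Res., 186 (2008), pp. 77–90.

[19] N. Robertson and P. D. Seymour, *Graph minors. V. Excluding a planar graph*, J. Combin. Theory Ser. B, 41 (1986), pp. 92–114.

[20] H. Saran and V. V. Vazirani, *Finding k cuts within twice the optimal*, SIAM J. Comput., 24 (1995), pp. 101–108.

[21] P. D. Seymour and R. Thomas, *Call routing and the ratcatcher*, Combinatorica, 14 (1994), pp. 217–241.
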